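# Rigid Moral Geometry: When a Large Population Admits Only One Kantian Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplicative Kantian equilibrium depends on the scale in which actions are measured. We give conditions under which a large population removes this dependence. Let actions be nonnegative and uniformly integrable, with a mean bounded away from zero. Suppose that, for every $p>0$ and every degree of accuracy, a non-vanishing share of the players trade their own contribution against the mean at the nearly constant rate $p$. If these players are at a global Kantian optimum under a common scale, then that scale, once normalized, converges to the identity. In a continuum it is exactly a power function. The scale need not be smooth, and the other players need not optimize.

In public good economies with normal preferences, suitable moment bounds, and such players in every Kantian community, all Nash–Kantian equilibria under all scales therefore converge to one allocation. When everyone is Kantian, it is the Lindahl allocation. The hypothesis is sharp among quasi-linear types: a compact family of concave benefit functions, taken at all intensities, forces a power scale if and only if it contains a linear function. Convergence also fails for local equilibria and for player-specific scales.

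## 1. Introduction

A profile is a multiplicative Kantian equilibrium (MKE) when nobody would gain from multiplying everybody's action by one factor (Roemer, 2010, 2015, 2019). The concept delivers efficiency in social dilemmas, but its predictions change when actions are relabeled. Sher (2020) concluded that it needs a privileged way of measuring actions, which preference data do not supply. Roemer (2020) accepted the non-invariance and treated the measurement as part of the theory's moral content. We ask whether the preferences of a population can supply the measurement after all.

Recent work points the other way. Sloev and Lianos (2026b) obtain every interior efficient point of a concave game with one-sided externalities by shifting the origin. They also show that two natural measures of abatement give different equilibria (2026c). Closest to this paper, Sloev and Lianos (2026a) let a Kantian choose an increasing scale $x=f(y)$, common to both players, before meeting a Nash player. Under strategic complements he can make the Stackelberg outcome stationary. Their interpolation lemma shows that a common scale can give any positive weights to two distinct actions. Locally, then, the requirement that one scale apply to everyone restricts very little.

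We show that globally it can determine the scale completely. Call a player a *matcher at rate $p$* if, up to a small error, he will not pay more than $p$ per unit of the mean action and accepts any increase offered at a lower rate. Players with nearly linear preferences are matchers. So are Bertrand firms with small demand intercepts.

Theorem 1 concerns uniformly integrable profiles whose mean stays away from zero. If a non-vanishing share of matchers, at every rate and accuracy, is at a global Kantian optimum under a common scale, then the scale converges to the natural one. The matchers may be an arbitrarily small minority, and the other players may have any payoffs.

Theorem 2 applies this to large public good economies with normal preferences and moment bounds, in which Nash players coexist with finitely many Kantian communities. Each community contains matchers at all rates and chooses its own scale. Every sequence of equilibria has the same limit, so the choice of scale loses its commitment value. Theorem 3 shows that, within compact families of concave benefit functions, nothing can replace the linear ones.

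The proof rests on two properties of a common scale. Its deviations preserve the ranking of actions, so what one matcher would accept constrains everyone above him. Its deviations also form a one-parameter group, so a comparison among three players must come out the same way for moderate and for very large deviations. Neither property appears in a first-order condition.

The link between MKE in natural units and Lindahl equilibrium is known (Roemer and Silvestre, 2021). A nonlinear scale generates nonlinear cost shares in the sense of Mas-Colell and Silvestre (1989). Unrestricted cost shares are closely tied to the core (Weber and Wiesmeth, 1991). In contrast to the private good case (Debreu and Scarf, 1963), that core need not reduce to the Lindahl allocations in large economies (Muench, 1972), although it does under further conditions (Conley, 1994). The idea that diverse tastes and equal treatment force linear prices goes back to work on fair allocation (Varian, 1976; Champsaur and Laroque, 1981). Our comparison of two ranges of deviations resembles Karamata's characterization of regular variation (Bingham, Goldie and Teugels, 1987). None of these results is used in the proofs.

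## 2. Model

A population is a probability space, either a finite set with equal weights or a continuum. The measure of a set of players is its *share*, and $\langle\cdot\rangle$ denotes the population average. Player $i$ chooses $x_i\in[0,\infty)$, and $z=\langle x_i\rangle$ is the mean action. All sets and functions of players or types are taken to be measurable.

Whenever we specify a player's payoff, it is a continuous function $U(x,z)$ of his own action and the mean.

**Definition (Matcher).** Let $p>0$ and $0<\delta<1$. A player is a *$(p,\delta)$-matcher* if the following hold whenever $\delta\le z\le z'\le1/\delta$, $0<x\le x'$ and $U(x,z)\ge U(0,0)$:

(M1) $x\le pz+\delta$;

(M2) if $x'-x<p(z'-z)-\delta$, then $U(x',z')>U(x,z)$.

The definition is ordinal. A $(p',\delta')$-matcher with $\delta'\le\delta/2$ and $|p-p'|\le\delta^2/2$ is also a $(p,\delta)$-matcher, so rational parameters suffice. Two examples will recur.

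*Public good.* Suppose $U$ is nonincreasing in $x$ and $|U(x,z)-(pz-x)|<\delta/2$ on $[0,(p+1)/\delta]^2$. If $x>pz+\delta$, then $U(x,z)\le U(pz+\delta,z)<-\delta/2<U(0,0)$, which gives (M1). Under the premise of (M2) we then have $x'\le pz'$ and

$$U(x',z')>pz'-x'-\delta/2>pz-x+\delta/2>U(x,z).$$

So the player is a $(p,\delta)$-matcher. This applies to the isoelastic type

$$U(x,z)=\theta\,\frac{z^{1-\beta}}{1-\beta}-x,\qquad \theta>0,\ 0<\beta<1, \tag{2.1}$$

whenever $(\theta,\beta)$ is close enough to $(p,0)$.

*Differentiated Bertrand competition.* With linear demand and zero cost, profit is proportional to $U(x,z)=x(h+pz-x)$, where $h,p>0$. At a positive price, nonnegative profit means $x\le pz+h$. If $0\le x'-x<p(z'-z)$, the price does not fall and demand rises, so profit rises. The firm is a $(p,\delta)$-matcher whenever $h\le\delta$.

Theorem 1 needs no further structure. Theorem 2 uses the following public good economy. Types $(U_i,k_i)$, $i=1,2,\dots$, are independent and identically distributed, and the $n$-th economy consists of the first $n$ players. Player $i$ is a Nash optimizer if $k_i=0$, and belongs to Kantian community $k_i$ if $k_i\in\{1,\dots,K\}$. We write $\mathbb E$ for expectation over types.

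(A1) Normal preferences. $U$ is $C^1$ on $[0,\infty)\times(0,\infty)$, with $U_x<0<U_z$. The marginal rate of substitution $m=-U_z/U_x$ is nonincreasing in $x$ and strictly decreasing in $z$.

(A2) Moment bounds. Let $W(z)=\sup\{x:U(x,z)\ge U(0,0)\}$ be willingness to pay. We have $\mathbb E\,m(0,z)<\infty$ for all $z>0$, and $\mathbb E\,W(\bar z)<\bar z$ for some $\bar z>0$. For some $z_0>0$ and some community $k_0\ge1$, $\mathbb E[W(z_0);k=k_0]>z_0$.

(A3) Diversity. For every community and every $(p,\delta)$, a player belongs to that community and is a $(p,\delta)$-matcher with positive probability.

The types (2.1) satisfy all three if $\mathbb E\theta<\infty$, $\beta$ is bounded away from $1$, and the support of $(\theta,\beta)$ in each community contains $(0,\infty)\times\{0\}$.

## 3. Scales and Global Kantian Optimization

### 3.1. Universalized deviations

A *scale* is an increasing homeomorphism $f$ of $[0,\infty)$. Multiplying the transformed action $y=f^{-1}(x)$ by $a>0$ moves $x$ to

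$$S_a(x)=f\big(af^{-1}(x)\big).$$

In a continuum we require $\langle S_a(x_i)\rangle<\infty$ for all $a$.

Replacing $f(y)$ by $f(cy^\lambda)$, with $c,\lambda>0$, leaves the family $\{S_a\}$ unchanged. Hence every scale has an equivalent *normalized* version with $f(1)=1$ and $f(2)=2$. The normalized version is the identity, which we call the natural scale, exactly when $f$ is a power function.

It is convenient to index deviations by their effect on the mean. At a profile with $z>0$, the map $a\mapsto\langle S_a(x_i)\rangle$ is continuous and increases strictly from $0$ to $\infty$. For each $q>0$ there is thus a unique $a(q)$ such that $T_q=S_{a(q)}$ satisfies

$$\langle T_q(x_i)\rangle=qz. \tag{3.1}$$

### 3.2. Equilibrium concepts

Player $i$ is *satisfied* under $f$ if $x_i>0$ and

$$U_i(x_i,z)\ge U_i\big(T_q(x_i),qz\big)\quad\text{for all }q>0. \tag{3.2}$$

This is the global notion of Sloev and Lianos (2026a, Section 3.5). Letting $q\to0$ gives

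$$U_i(x_i,z)\ge U_i(0,0). \tag{3.3}$$

In the transformation game each community first adopts a scale, which its members apply to the actions of all players. A profile is an *equilibrium* if every Kantian is satisfied under his community's scale and every Nash player best responds. Our limit results hold for all first-stage choices, so it does not matter who makes them. In a *local equilibrium*, (3.2) is replaced by the first-order and strict second-order conditions at $a=1$.

## 4. Results: Rigidity versus Indeterminacy

Consider a sequence of populations with profiles $x^n$, means $z_n$ and normalized scales $f_n$. We suppress $n$ in $x_i$, $S_a$, $a(q)$ and $T_q$. A share is *non-vanishing* if its lower limit is positive. The standing condition is:

(H1) The profiles are uniformly integrable, and $\liminf z_n>0$.

Two lemmas prepare the main theorem.

**Lemma 1 (Adding up).** *Assume (H1) and $z_n\to z$. Let $q>0$ and $0\le c\le q$. If $\liminf T_q(x)\ge cx$ for every $x>0$, then*

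$$\limsup\,\langle|T_q(x_i)-qx_i|\rangle\le2(q-c)z.$$

*Proof.* Since $T_q$ is increasing, $(cx-T_q(x))^+\to0$ uniformly on bounded intervals. Uniform integrability then gives $\langle(cx_i-T_q(x_i))^+\rangle\to0$. By (3.1), $T_q(x_i)-qx_i$ has mean zero. Its mean absolute value is therefore $2\langle(qx_i-T_q(x_i))^+\rangle\le2(q-c)z_n+o(1)$. ■

**Lemma 2 (Recovering the scale).** *Suppose the distribution of actions converges weakly to a law with support $[0,\infty)$. Suppose also that $\langle|T_q(x_i)-qx_i|\rangle\to0$ for every $q>1$, or for every $q\in(0,1)$. Then $f_n$ converges to the identity locally uniformly.*

*Proof.* Fix such a $q$ and $0<\varepsilon<x$. Players with $x_i\in(x,x+\varepsilon)$ have non-vanishing share, and for them $T_q(x_i)-qx_i\ge T_q(x)-q(x+\varepsilon)$. Hence $\limsup T_q(x)\le q(x+\varepsilon)$. The interval $(x-\varepsilon,x)$ gives the corresponding lower bound, so $T_q(x)\to qx$. By monotonicity the convergence is locally uniform, and it passes to inverses and iterates.

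Fix an integer $N\ge2$. In either case there are numbers $a_n>1$ with $S_{a_n}(x)\to2^{1/N}x$ locally uniformly. Since $f_n(1)=1$, for every integer $j$,

$$f_n(a_n^j)=S_{a_n}^j(1)\to2^{j/N}.$$

Since $f_n(2)=2$, the number $\lambda_n=\log2/\log a_n$ lies in $(N-1,N+1)$ for large $n$. Any $y>0$ equals $a_n^{\lambda_n\log_2y}$. Placing this bounded exponent between consecutive integers gives

$$\limsup|\log_2f_n(y)-\log_2y|\le(1+|\log_2y|)/N.$$

Let $N\to\infty$. Monotonicity again makes the convergence locally uniform. ■

### 4.1. A minority fixes the scale

**Theorem 1 (Rigidity).** *Assume (H1) and*

*(H2) for every $(p,\delta)$, the $(p,\delta)$-matchers who are satisfied under $f_n$ have non-vanishing share.*

*Then $f_n$ converges to the identity locally uniformly, and $\langle|S_a(x_i)-ax_i|\rangle\to0$ for every $a>0$.*

*Proof.* It suffices to show that every subsequence has a further subsequence on which the conclusions hold. We may therefore assume that $z_n\to z>0$ and that the distribution of actions converges weakly to a law $\nu$. By (H1), $\nu$ has mean $z$.

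For $r>0$, call a player an *$(r,\delta)$-witness* if

$$0<x_i\le r+\delta\quad\text{and}\quad T_q(x_i)\ge x_i+r(q-1)-\delta\ \text{ for all }q\in[1,1/\delta]. \tag{4.1}$$

The set of witnesses shrinks as $\delta$ decreases. Put $p=r/z$, and take $\delta'\le\delta/2$ so small that $[z_n,z_n/\delta]\subset[\delta',1/\delta']$ for large $n$. By (3.2) and (3.3), a satisfied $(p,\delta')$-matcher has $x_i\le pz_n+\delta'$ and $T_q(x_i)-x_i\ge pz_n(q-1)-\delta'$ for $q\in[1,1/\delta]$. As $pz_n\to r$, he is an $(r,\delta)$-witness for large $n$. So witnesses have non-vanishing share for every $(r,\delta)$.

*Step 1: large deviations are nearly proportional for most players.* Fix $x>0$ and $q\ge1$. Take $r<x$ and $\delta<\min\{x-r,1/q\}$. For large $n$ there is an $(r,\delta)$-witness $i$, and $x_i<x$. Hence $T_q(x)\ge T_q(x_i)\ge r(q-1)-\delta$. It follows that $\liminf T_q(x)\ge(q-1)x$. Lemma 1 gives

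$$\limsup\,\langle|T_q(x_i)/q-x_i|\rangle\le2z/q. \tag{4.2}$$

*Step 2: few witnesses lie far below their level $r$.* Fix $0<w<r$. We claim that, for some $\delta_0$, the share of $(r,\delta_0)$-witnesses with $x_i\le w$ tends to zero.

Take $b>0$ in the support of $\nu$. Choose $c'$, $c$ and $r'$ with

$$w/b<c'<c<r/b,\qquad b/c<r'<b/c'.$$

Then choose $\eta>0$ so small that

$$c(b+2\eta)<r-\eta,\qquad b+2\eta<c(r'-\eta), \tag{4.3}$$

$$w+\eta<c'(b-2\eta),\qquad c'(r'+2\eta)<b-2\eta. \tag{4.4}$$

Let $O_n$ be the set of players with $|x_i-b|<\eta$. The lower limit $\sigma$ of its share is positive. Call a player *regular at $q$* if $|T_q(x_i)/q-x_i|\le\eta$. By (4.2), for $q\ge1$ the share of irregular players has upper limit at most $2z/(q\eta)$.

Choose $q$ so large that three conditions hold:

- $\min\{q,cq\}>1$;
- $\eta q\ge r+1$ and $\eta cq\ge r'+1$;
- the share of players who are irregular at $q$ or at $cq$ has upper limit below $\sigma/2$.

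Put $\delta_0=\min\{\eta,1/q,1/(cq)\}$. Let $A_n$ be the set of $(r,\delta_0)$-witnesses with $x_i\le w$, and let $B_n$ be the set of $(r',\delta_0)$-witnesses.

Suppose the claim fails. Then along a subsequence both sets have share at least some $\alpha>0$. Choose $q'$ so large that $\min\{q',c'q'\}>1$ and the share of players who are irregular at $q'$ or at $c'q'$ has upper limit below $\min\{\alpha,\sigma/2\}$. For one large $n$ in the subsequence we can then pick

- $i\in A_n$, regular at $q'$;
- $j\in B_n$, regular at $c'q'$;
- $o\in O_n$, regular at $q$, $cq$, $q'$ and $c'q'$.

By (4.1) and (4.3),

$$T_q(x_i)\ge(r-\eta)q>(b+2\eta)cq\ge T_{cq}(x_o),$$

$$T_{cq}(x_j)\ge(r'-\eta)cq>(b+2\eta)q\ge T_q(x_o).$$

Write $y=f_n^{-1}(x)$. These inequalities say that $a(q)y_i>a(cq)y_o$ and $a(cq)y_j>a(q)y_o$. Multiplying them gives $y_iy_j>y_o^2$.

On the other hand, $x_i\le w$ and $x_j\le r'+\eta$. By regularity and (4.4),

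$$T_{q'}(x_i)\le(w+\eta)q'<(b-2\eta)c'q'\le T_{c'q'}(x_o),$$

$$T_{c'q'}(x_j)\le(r'+2\eta)c'q'<(b-2\eta)q'\le T_{q'}(x_o).$$

The same multiplication now gives $y_iy_j<y_o^2$. This contradiction proves the claim.

*Step 3: all deviations become proportional.* By Step 2, for $0<w<r$ and all small $\delta$, a non-vanishing share of players are $(r,\delta)$-witnesses with $x_i\in(w,r+\delta]$. Hence $\nu([w,r+\delta])>0$, and $\nu$ has support $[0,\infty)$.

Fix $q>1$ and $x>r$. For small $\delta$ and large $n$, such a witness yields $T_q(x)\ge w+r(q-1)-\delta$. Letting $\delta\to0$ and then $w,r\uparrow x$ gives $\liminf T_q(x)\ge qx$. By Lemma 1,

$$\langle|T_q(x_i)-qx_i|\rangle\to0\quad\text{for all }q>1. \tag{4.5}$$

Lemma 2 shows that $f_n$ converges to the identity. In particular, $S_a(x)\to ax$ locally uniformly.

Finally, fix $a$ and take $q>\max\{a,1\}$. Since $S_a(1)\to a$ and $T_q(1)\to q$, we have $S_a\le T_q$ for large $n$. So for every $M$,

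$$\langle|S_a(x_i)-ax_i|\rangle\le o(1)+\langle|T_q(x_i)-qx_i|\rangle+(q+a)\langle x_i\mathbf 1_{\{x_i>M\}}\rangle.$$

Apply (4.5) and let $M\to\infty$. ■

A constant sequence gives an exact statement.

**Corollary 1 (Continuum populations).** *If, for every $(p,\delta)$, a positive share of players are $(p,\delta)$-matchers satisfied under $f$, then $f$ is a power function.*

*Remark.* Suppose players fall into a fixed finite number of classes, and a deviation applies the same factor $a$ through a different scale in each class. If (H2) holds within every class, then (4.5) still holds. The lower bound in Step 1 holds class by class, and Lemma 1 averages over all classes together. Steps 2 and 3 give $\liminf T_q(x)\ge qx$ in each class whose limit law is not concentrated at zero. The remaining classes contribute $o(1)$ to $\langle(qx_i-T_q(x_i))^+\rangle$.

Negative externalities have a simpler counterpart. The relevant players gain from their own emissions up to a capacity $\omega$ and suffer nearly linear damage.

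**Proposition 1 (Public bads).** *Assume (H1). Suppose that, for all $p,\omega,\delta>0$, a non-vanishing share of players are satisfied under $f_n$ and have*

$$|U(x,z)-(\min\{x,\omega\}-pz)|\le\delta\quad\text{for all }x\ge0,\ z\le1/\delta.$$

*Then $f_n$ converges to the identity locally uniformly.*

*Proof.* Pass to limits $z$ and $\nu$ as before. Fix $\omega>0$ and $q\in(0,1)$, put $p=\omega/z$, and take $\delta<\min\{(1-q)\omega/3,1/z\}$. For large $n$, (3.3) and (3.2) show that the corresponding players have

$$x_i\ge\omega-3\delta,\qquad\min\{T_q(x_i),\omega\}\le q\omega+3\delta<\omega.$$

Thus $T_q(x)\le q\omega+3\delta$ for $x\le\omega-3\delta$. It follows that $\limsup T_q(x)\le qx$ for all $x$. Since $T_q(x)\le x$, the argument of Lemma 1, applied to positive parts, gives $\langle|T_q(x_i)-qx_i|\rangle\to0$. Apart from a vanishing share, the players above therefore have $x_i\in[\omega-3\delta,\omega+4\delta/q]$. So $\nu$ has full support, and Lemma 2 applies. ■

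### 4.2. All equilibria have the same limit

Return to the public good economy. A type's *Lindahl share* $\pi(z)$ is the unique solution of $\pi=m(\pi z,z)$. By (A1) it is positive, continuous, strictly decreasing, and at most $m(0,z)$.

The derivative of $t\mapsto U(st,t)$ has the sign of $m(st,t)-s$, which is the sign of $\pi(t)-s$. So $U$ is single-peaked along rays. It follows that $W(z)/z$ is nonincreasing and that

$$\pi(z)\le W(z)/z\le\pi(0+).$$

The function $\Pi(z)=\mathbb E[\pi(z);k\ge1]$ is continuous and strictly decreasing, and (A2) gives $\Pi(0+)>1>\Pi(\bar z)$. Let $z^*$ be the unique solution of $\Pi(z^*)=1$. Put $x_i^*=\pi_i(z^*)z^*$ for Kantians and $x_i^*=0$ for Nash players. With no Nash players, this is the Lindahl allocation.

**Theorem 2 (Scale irrelevance).** *Under (A1)–(A3), the following hold almost surely.*

*(i) For all large $n$, there is an equilibrium in which every community uses the natural scale.*

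*(ii) Consider any sequence of equilibria, under scales that may depend on $n$ and on all realized types. Every community's normalized scale converges to the identity locally uniformly. Moreover, $x_i^n\to x_i^*$ for each $i$, and $\frac1n\sum_{i\le n}|x_i^n-x_i^*|\to0$.*

*Proof.* We work on the event where the strong law holds for the countably many variables used below. By monotonicity it then holds for $\pi_i(t)\mathbf 1_{\{k_i\ge1\}}$ at all $t>0$. It also gives $\max_{i\le n}m_i(0,t)=o(n)$ for all $t>0$.

(i) For large $n$ there is $z_n$ with $\langle\pi_i(z_n)\mathbf 1_{\{k_i\ge1\}}\rangle=1$, and $z_n\to z^*$. Let Kantians contribute $\pi_i(z_n)z_n$ and Nash players nothing. Kantians are satisfied by single-peakedness. A Nash player's marginal payoff has the sign of $m_i/n-1$. For large $n$ this is negative at every contribution.

(ii) *Bounds.* Every player satisfies (3.3), a Nash player because he can contribute zero. Hence $x_i\le W_i(z_n)$. For large $n$, the case $z_n\ge\bar z$ would give $1\le\langle W_i(\bar z)\rangle/\bar z<1$. So $z_n<\bar z$ and $x_i\le W_i(\bar z)$, and the profiles are uniformly integrable.

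Let $W^\varepsilon=\inf\{x\ge0:U(x,z_0)\le U(0,\varepsilon)\}$. As $\varepsilon\downarrow0$, it increases to a limit of at least $W(z_0)$. Fix $\varepsilon$ with $\mathbb E[W^\varepsilon;k=k_0]>z_0$.

Suppose $z_n\le\varepsilon$, and consider the deviation of community $k_0$ that moves the mean to $z_0$. A member's new action $x'$ satisfies $U_i(x',z_0)\le U_i(x_i,z_n)\le U_i(0,\varepsilon)$, so $x'\ge W_i^\varepsilon$. For large $n$ the new mean would then exceed $z_0$. Hence $z_n>\varepsilon$ eventually, and (H1) holds.

A contributing Nash player would need $m_i(x_i,z_n)=n$. So for large $n$ all Nash players contribute zero.

*Convergence.* By (A3), Theorem 1 applies to each community's scale. Pass to a subsequence with $z_n\to z\in[\varepsilon,\bar z]$. Fix $M$ and $\rho\in(0,1/2)$, and let $a=1\pm\rho$.

For a Kantian with $W_i(\bar z)\le M$, put $s=x_i/z_n$. Let $(x',z')$ be his action and the mean after his community's deviation $S_a$. By Theorem 1, $z'\to az$. Moreover, both $x'/z'$ and $(x'-x_i)/(z'-z_n)$ lie within $e_n$ of $s$, where $e_n\to0$ does not depend on $i$.

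The increments $\Delta x=x'-x_i$ and $\Delta z=z'-z_n$ have the same sign. On the segment from $(x_i,z_n)$ to $(x',z')$, the derivative of $U_i$ is $|U_x|(m_i\Delta z-\Delta x)$, and (A1) gives $m_i\Delta z\ge m_i(x',z')\Delta z$. Since the player is satisfied, it follows that

$$\Delta x\ge m_i(x',z')\,\Delta z.$$

For $a=1+\rho$ we obtain $s+e_n\ge m_i((s+e_n)z',z')$, that is, $s+e_n\ge\pi_i(z')$. For $a=1-\rho$ we obtain $s-e_n\le\pi_i(z')$ in the same way, the case $s\le e_n$ being trivial. Thus for large $n$,

$$|x_i/z_n-\pi_i(z)|\le e_n+\pi_i((1-2\rho)z)-\pi_i((1+2\rho)z). \tag{4.6}$$

For Kantians with $W_i(\bar z)>M$, the left side is at most $W_i(\bar z)/\varepsilon$. Average over players, let $n\to\infty$, and then let $\rho\to0$ and $M\to\infty$. This gives

$$\langle|x_i/z_n-\pi_i(z)\mathbf 1_{\{k_i\ge1\}}|\rangle\to0.$$

Since $\langle x_i/z_n\rangle=1$, we get $\Pi(z)=1$, so $z=z^*$ on every such subsequence. This proves convergence in mean, and (4.6) proves it for each player. ■

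Because convergence holds player by player, a given individual gains nothing in the limit even if he dictates his community's scale.

**Example (Bertrand competition).** Let the firms' types $(h_i,p_i,k_i)$ be independent and identically distributed, with $\mathbb Eh<\infty$, $\mathbb Ep<1$, and a positive probability of being a Nash firm. Suppose the support of $(h,p)$ in each community contains $\{0\}\times(0,\infty)$.

Almost surely $\max_{i\le n}p_i=o(n)$. For large $n$ a Nash firm then charges $(h_i+p_iz_n)/(2-p_i/n)\ge h_i/2$, and every firm charges at most $h_i+p_iz_n$. These bounds give (H1), so Theorem 1 applies along any sequence of equilibria.

Take Kantian firms along which $(h_i,p_i,x_i,z_n)\to(h,p,x,z)$ with $h,p>0$. Satisfaction requires $S_2(x_i)-x_i\ge p_i(\langle S_2(x_j)\rangle-z_n)$, so $x\ge pz>0$. In the limit, $a=1$ maximizes $ax(h+apz-ax)$, so $x=pz+h/2$. Hence $x_i-p_iz_n-h_i/2\to0$ uniformly for Kantian types in compact subsets of $(0,\infty)^2$. Averaging gives

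$$z_n\to\frac{\mathbb Eh}{2-\mathbb Ep-\mathbb E[p;k\ge1]}.$$

These are the limit prices under the natural scale. In such a market, the advantage that Sloev and Lianos (2026a) find in duopoly disappears.

### 4.3. What rigidity requires

Among quasi-linear types, the hypothesis of Corollary 1 is exact.

**Theorem 3 (Characterization).** *Let $\mathcal B$ be a set of continuous, concave, strictly increasing functions on $[0,\infty)$ that vanish at $0$, compact under locally uniform convergence. Let $\mu$ be a distribution of pairs $(\theta,b)$ with support $(0,\infty)\times\mathcal B$ and with $\theta$ integrable. The following are equivalent.*

*(i) $\mathcal B$ contains a linear function.*

*(ii) In every population and at every profile, if a group of positive share with payoffs $\theta b(z)-x$ distributed according to $\mu$ is satisfied under $f$, then $f$ is a power function.*

*Proof.* Under (i) the group contains a positive share of $(p,\delta)$-matchers for every $(p,\delta)$, so Corollary 1 gives (ii).

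Suppose (i) fails. For a type $(\theta,b)$, put $p=\theta b'_+(1)>0$ and define $\Gamma$ by

$$\theta\big(b(q)-b(1)\big)=p\big(q-1-\Gamma(q)\big).$$

The function $\Gamma$ depends only on $b$. It is convex and nonnegative, and $\Gamma(1)=0$. There is $\varepsilon\in(0,1/2)$ such that every $b\in\mathcal B$ has $\Gamma(\varepsilon)\ge\varepsilon$ or $\Gamma(1/\varepsilon)\ge\varepsilon$. Otherwise some sequence in $\mathcal B$ would have $\Gamma\to0$ on $(0,\infty)$, and any limit point would be linear.

*The scale.* Put $\gamma=\varepsilon/8$, $\tau=\gamma/2$ and $\alpha=\gamma^2/5$, and let $J=(1-\tau-\gamma\tau,\,1+\gamma\tau)$. Let $\phi$ be the tent function that vanishes outside $J$ and has its peak $\phi(1-\tau)=\tau$. Its slopes are $1/\gamma$ and $-1/(1+\gamma)$. So $f(y)=y+\phi(y)$ is a scale, and it is not a power function.

Let a share $1-\alpha$ of the population play $1=f(1-\tau)$. Let the others play actions outside $J$ with average $1$, so that $z=1$. Fix $a>0$, and write

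$$q=\langle S_a(x_i)\rangle,\qquad d=\tau-\phi(a(1-\tau)),\qquad C=1-(1-\alpha)\tau.$$

If $\bar\phi$ is the average of $\phi(ax_i)$ among the other players, then

$$C(a-1)=q-1+(1-\alpha)d-\alpha\bar\phi.$$

If $d<\tau$, then $|a-1|\le2d$. In that case $\phi(ax_i)>0$ requires $x_i\le2$, and the Lipschitz bound on $\phi$ gives $\bar\phi\le4d/\gamma$. The same bound is trivial if $d=\tau$. Hence

$$(1-\gamma)d\le C(a-1)-(q-1)\le d,$$

and $|q-1|\le3d$ whenever $d<\tau$.

*The actions.* Since $S_a(x)\ge ax$ for $x\notin J$, a type who plays a positive action $Cs\notin J$ is satisfied provided that, for all $a$,

$$(p-s)(q-1)-p\Gamma(q)\le(1-\gamma)sd. \tag{4.7}$$

If $Cp\notin J$, take $s=p$. Otherwise $s_-<p<s_+$, where $Cs_\pm$ are the endpoints of $J$. Note that $s_+>1$, $s_-\ge1-2\tau$ and $s_+-s_-\le(1+3\gamma)\tau$. For either choice $s=s_\pm$, (4.7) holds when $d<\tau$, because its left side is at most $6\tau d$. For $d=\tau$ there are three cases.

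1. If $s_+-p\le(1-\gamma)\tau$, take $s=s_+$. The left side is at most $s_+-p$.
2. If $\Gamma(\varepsilon)\ge\varepsilon$, take $s=s_+$. For $q\ge\varepsilon$ the left side is at most $(1+3\gamma)(1-\varepsilon)\tau\le(1-\gamma)\tau$. For $q<\varepsilon$ it is at most $2\tau-p\varepsilon<0$.
3. Otherwise $p-s_-\le4\gamma\tau$ and $\Gamma(1/\varepsilon)\ge\varepsilon$. Take $s=s_-$. For $q\le1/\varepsilon$ the left side is at most $4\gamma\tau/\varepsilon=\tau/2$. For $q>1/\varepsilon$, convexity gives $\Gamma(q)\ge\varepsilon^2(q-1)$, so the left side is negative.

Every type therefore has a positive action outside $J$ at which he is satisfied. These actions have finite mean under $\mu$, since $p\le\theta b(1)$. Give the group a small enough part of the share $\alpha$. Divide the rest of that share between the actions $0$ and $2$ so as to make the average $1$. Then (ii) fails. ■

In this construction the majority need not optimize. The next result shows that indeterminacy also returns with only Kantian players, if we give up diversity, the common scale, or global optimality.

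Consider $n$ Kantians of type (2.1). Define $z^L$ by $\langle p_i\rangle=1$, where $p_i=\theta_i(z^L)^{-\beta_i}$. The Lindahl contributions are $\ell_i=p_iz^L$.

**Proposition 2 (Three sources of indeterminacy).**

*(a) Suppose all $\beta_i\ge\kappa>0$. Let $v$ be smooth, with $v(0)=0$ and $1\le v'\le1+\kappa$. Then the profile $x_i=v^{-1}(\lambda p_i)$, with $\lambda$ chosen to make the mean $z^L$, is an equilibrium under a common scale.*

*(b) Every profile with mean $z^L$ and $|x_i-\ell_i|\le\beta_i\ell_i/2$ for all $i$ is a global Kantian equilibrium under player-specific transformations $x_i=f_i(y_i)$.*

*(c) Every profile with mean $z^L$ and distinct positive actions is a local equilibrium under a common scale.*

*Proof.* In (a) and (c), define $f$ by $yf'(y)=v(f(y))$ and $f(1)=1$. Along the deviation $a=e^t$, each action obeys $dx_i/dt=v(x_i)$.

(a) Since $x\le v(x)\le(1+\kappa)x$, the function $f$ is a scale, and $V=\langle v(x_j)\rangle\ge z$. Player $i$'s marginal payoff is $v(x_i)(R_i-1)$, where $R_i=\theta_iz^{-\beta_i}V/v(x_i)$. At $t=0$ we have $R_i=1$. At every $t$,

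$$\frac{d\log R_i}{dt}=-\beta_i\frac Vz+\frac{\langle v'(x_j)v(x_j)\rangle}{V}-v'(x_i)\le-\kappa+(1+\kappa)-1=0.$$

So $t=0$ is a global maximum.

(b) Put $e_i=x_i-\ell_i$ and $f_i(y)=\ell_iy+e_i[1-((1-y)^+)^2]$. This is a scale with $f_i(1)=x_i$, and $\langle f_i(a)\rangle=az^L$. The marginal payoff in $a$ is $\ell_i(a^{-\beta_i}-1)-2e_i(1-a)^+$. It is negative for $a>1$. It is nonnegative for $a<1$, because $a^{-\beta_i}-1\ge\beta_i(1-a)$.

(c) We use the interpolation idea of Sloev and Lianos (2026a). Take $v$ smooth and positive on $(0,\infty)$, equal to $p_i$ near $x_i$, and equal to $x$ near $0$ and near $\infty$. For small $t$, player $i$'s action is $x_i+p_it$ and the mean is $z^L+t$. At $t=0$ his payoff has zero first derivative and negative second derivative. ■

**Corollary 2 (A dichotomy).** *Let all players belong to one Kantian community and have independent, identically distributed types (2.1). Suppose $\theta$ is independent of $\beta$, has full support on $(0,\infty)$ and has finite mean. Suppose $\beta$ is bounded away from $1$. Then, almost surely, all sequences of equilibria converge player by player to the Lindahl allocation if and only if $0$ lies in the support of $\beta$.*

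*Proof.* If $0$ lies in the support, Theorem 2 applies. Otherwise use Proposition 2(a) with a strictly convex $v$. We have $z^L\to z^*$ and $\lambda=\langle v(x_i)\rangle\in[z^L,(1+\kappa)z^L]$, so $\lambda\to\lambda^*$ along a subsequence. Then $x_i^n\to x_i^*$ requires $v(x_i^*)/x_i^*=\lambda^*/z^*$. This holds for at most one value of $x_i^*$, whereas the $x_i^*$ are almost surely not all equal. ■

## 5. Discussion

The results bear on the exchange between Sher and Roemer. Call a profile Kantian if it is an equilibrium under *some* common scale. This notion is unaffected by a common increasing relabeling of $[0,\infty)$, and it needs no privileged unit. One might expect it to predict little beyond efficiency. In the economies of Theorem 2 it predicts a single allocation in the limit.

The selection works by exclusion. A scale that stays away from the power functions eventually leaves some Kantians unsatisfied, and so supports no equilibrium. Proposition 2(c) explains why this escapes a local analysis: a common scale can meet every first- and second-order condition while dividing the cost almost arbitrarily.

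The scope of the results should be kept in view. Theorem 1 uses matchers at all rates and very large hypothetical deviations. Curvature that is bounded away from zero, such as that produced by isoelastic decreasing returns, restores the role of the scale. Shifts of the origin and unrestricted player-specific cost measures, as in Sloev and Lianos (2026b, 2026c), are not common scales. We prove nothing about Cournot or common-pool games, and we give no rate of convergence.

## 6. Conclusion

We asked whether a population's preferences can determine the scale in which Kantians universalize. For uniformly integrable profiles with non-vanishing mean, they can: an arbitrarily small minority of satisfied matchers, covering all rates, leaves only the power functions in the limit. In public good economies satisfying (A1)–(A3), every choice of scale that supports an equilibrium then leads to the same limit allocation. In the isoelastic family of Corollary 2, the scale keeps its distributive power exactly when curvature is bounded away from zero.

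## References

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Champsaur, P. and Laroque, G. (1981). Fair allocations in large economies. *Journal of Economic Theory* 25.

Conley, J. P. (1994). Convergence theorems on the core of a public goods economy: sufficient conditions. *Journal of Economic Theory* 62.

Debreu, G. and Scarf, H. (1963). A limit theorem on the core of an economy. *International Economic Review* 4.

Mas-Colell, A. and Silvestre, J. (1989). Cost share equilibria: a Lindahlian approach. *Journal of Economic Theory* 47.

Muench, T. J. (1972). The core and the Lindahl equilibrium of an economy with a public good: an example. *Journal of Economic Theory* 4.

Roemer, J. E. (2010). Kantian equilibrium. *Scandinavian Journal of Economics* 112.

Roemer, J. E. (2015). Kantian optimization: a microfoundation for cooperation. *Journal of Public Economics* 127.

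Roemer, J. E. (2019). *How We Cooperate*. Yale University Press.

Roemer, J. E. (2020). Response to Braham and van Hees, Sher, Vallentyne, and Laslier. *Erasmus Journal for Philosophy and Economics* 13(2).

Roemer, J. E. and Silvestre, J. (2021). Kant and Lindahl. Cowles Foundation Discussion Paper 2278.

Sher, I. (2020). Normative aspects of Kantian equilibrium. *Erasmus Journal for Philosophy and Economics* 13(2).

Sloev, I. and Lianos, G. (2026a). Moral geometry: endogenous scaling in Nash–Kantian games. arXiv:2606.21967.

Sloev, I. and Lianos, G. (2026b). The full Pareto frontier as Kantian equilibria. arXiv:2605.19548.

Sloev, I. and Lianos, G. (2026c). The scale of universalization in multiplicative Kantian equilibrium. arXiv:2610.28180.

Varian, H. R. (1976). Two problems in the theory of fairness. *Journal of Public Economics* 5.

Weber, S. and Wiesmeth, H. (1991). The equivalence of core and cost share equilibria in an economy with a public good. *Journal of Economic Theory* 54.
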